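# Constructing elicitable vectors of coherent risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectiles are the only coherent risk measures that are elicitable on their own. The usual remedy is to elicit a coherent risk measure jointly with statistics, such as Value-at-Risk, that are not coherent. We ask what can be elicited when every component has to be coherent. We show that every law-invariant coherent risk measure is a limit of components of such vectors, and that the same holds with "convex" in place of "coherent". For Expected Shortfall, four components and a strongly convex, piecewise quadratic score suffice at every accuracy. Passing to the limit is necessary: in no finite dimension is a spectral risk measure other than the mean a function of an elicitable vector of convex risk measures. For smooth, strongly concave distortions, the best error with $k$ components is of order $k^{-2}$, and dropping coherence does not improve this order.

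## 1. Introduction

Two requirements dominate the choice of a law-invariant risk measure. Coherence (Artzner et al. 1999) makes it a capital requirement that recognises diversification. Elicitability, the property of minimising an expected score, makes it accessible to regression and to the comparison of forecasts (Gneiting 2011). In dimension one the two are almost incompatible. Only shortfall risk measures are convex and elicitable, and only expectiles are coherent and elicitable; see Weber (2006), Bellini and Bignozzi (2015), Ziegel (2016), and Delbaen et al. (2016).

Higher-order elicitability (Lambert et al. 2008) offers a way out. Expected Shortfall (ES) is elicitable jointly with Value-at-Risk (VaR), and a finite mixture of ES jointly with several VaRs (Acerbi and Szekely 2014, Fissler and Ziegel 2016). The mechanism extends to Bayes risks (Frongillo and Kash 2021, Embrechts et al. 2021) and to tail risk measures (Fissler et al. 2024). Wang and Wei (2020) show, under a continuity assumption, that ES is the only comonotonic additive coherent risk measure that can be paired with VaR. These constructions ask for coherence of the target only. The auxiliary statistics, which must also be forecast and are also scored, are in general neither convex nor continuous.

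Our starting point is Ince et al. (2025), who design a score so that its minimiser has prescribed properties. In higher dimensions they add one-dimensional scores and reparametrise the result by Osband's principle. With coherent building blocks this recipe yields only functions of expectiles. It raises the question whether the one-dimensional rigidity persists: is an elicitable vector whose components are *all* coherent necessarily built from expectiles, and if not, which risk measures can such vectors reach?

We prove that they come arbitrarily close to every law-invariant coherent risk measure (Theorem 2). The main step is an explicit score for ES in dimension four (Theorem 1). It is strongly convex, and it is translation invariant and homogeneous, properties of scores studied by Fissler and Ziegel (2019). We then show that ES itself, like every spectral risk measure other than the mean, is never reached exactly (Theorem 3). This extends the non-elicitability result of Ziegel (2016) from dimension one to all finite dimensions, with no regularity assumption on the score. Thus a non-convex companion is unavoidable for ES, and becomes avoidable after an arbitrarily small perturbation. Finally, we find the optimal order of the error in the dimension for smooth, strongly concave distortions (Theorem 4).

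Our scores couple several asymmetric squared errors in the sense of Newey and Powell (1987). Related is Maume-Deschamps et al. (2017), who use multivariate asymmetric squares to define expectiles of a random vector, whereas we assign several coherent values to a single loss. The construction also draws on the minimisation formula of Rockafellar and Uryasev (2002) and on Huber's smoothing of the quantile loss (Huber 1964, Taggart 2022).

Section 2 fixes notation. Section 3 introduces coupled scores, gives a criterion for coherence, and proves the approximation theorems. Section 4 contains examples, Section 5 treats exact representation and the optimal dimension, and Section 6 concludes.

## 2. Elicitable vectors of risk measures

### 2.1. Preliminaries

We work on an atomless probability space, and positive values are losses. For $X\in L^1$ with distribution function $F_X$ and quantile function $F_X^{-1}$, set
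$$\pi_X(t):=\mathbb E[(X-t)^+],\qquad D[X]:=\mathbb E\big|X-\mathbb E[X]\big|.$$
We write $\mathrm{sd}[X]$ for the standard deviation, so that $D[X]\le \mathrm{sd}[X]$, and $\mathbf 1:=(1,\dots,1)$.

**Definition 1 (Risk measures).** A *convex risk measure* is a law-invariant, monotone, convex map $\rho$ from $L^\infty$ or $L^1$ to $\mathbb R$ with $\rho[0]=0$ and $\rho[X+t]=\rho[X]+t$ for $t\in\mathbb R$. It is *coherent* if it is also positively homogeneous. A *convex (coherent) vector* is a finite vector of convex (coherent) risk measures.

For $\alpha\in[0,1)$ let $\mathrm{ES}_\alpha[X]:=\frac1{1-\alpha}\int_\alpha^1F_X^{-1}(t)\,dt$. A *spectral* risk measure is a mixture $\int \mathrm{ES}_\alpha\,\nu(d\alpha)$ with $\nu$ a probability measure on $[0,1)$.

We use two classical representations. First, for $\alpha\in(0,1)$,
$$\mathrm{ES}_\alpha[X]=\min_{y\in\mathbb R}\Big\{y+\frac{\pi_X(y)}{1-\alpha}\Big\},\tag{1}$$
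and the minimisers are the $\alpha$-quantiles of $X$ (Rockafellar and Uryasev 2002). Second, every convex risk measure on $L^\infty$ has the form
$$\rho[X]=\sup_{\nu\in\mathcal N}\Big\{\int \mathrm{ES}_\alpha[X]\,\nu(d\alpha)-\beta(\nu)\Big\},\tag{2}$$
where $\mathcal N$ is a set of probability measures on $[0,1)$ and $\beta\colon\mathcal N\to[0,\infty)$. If $\rho$ is coherent, one may take $\beta=0$. See Kusuoka (2001) and Frittelli and Rosazza Gianin (2005); the Fatou property assumed there is automatic (Jouini et al. 2006, Svindland 2010).

### 2.2. Elicitability

**Definition 2 (Elicitability).** A law-invariant functional $T$ with values in $A\subseteq\mathbb R^k$ is *elicitable* if there is a measurable score $S\colon A\times\mathbb R\to[0,\infty]$ such that, for every $X\in L^\infty$, $T[X]$ is the unique minimiser of $z\mapsto\mathbb E[S(z,X)]$ over $A$.

Three standard consequences are needed (Gneiting 2011, Fissler and Ziegel 2016). Elicitable functionals can be stacked by adding their scores. If $\Psi$ is a homeomorphism of $\mathbb R^k$, then $S(\Psi^{-1}(z),x)$ elicits $\Psi\circ T$, which is Osband's principle. Finally, an elicitable $T$ has *convex level sets*: if $T[X]=T[Y]$ and the law of $Z$ is a mixture of those of $X$ and $Y$, then $T[Z]=T[X]$.

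## 3. Constructing elicitable coherent vectors

### 3.1. Elicitable functionals with coupled scores

**Definition 3 (Coupled score).** Let $u\in\mathbb R^k$, let $Q$ be a symmetric matrix, and take finitely many $w_j\in\mathbb R$ and $b_j\in\mathbb R^k$ with $b_j\cdot u=1$. The associated *coupled score* and its expected negative gradient are
$$S(z,x):=\tfrac12(xu-z)^\top Q\,(xu-z)+\tfrac12\sum_jw_j\big((x-b_j\cdot z)^+\big)^2,\tag{3}$$
$$h_X(z):=Q\,(\mathbb E[X]u-z)+\sum_jw_j\,\pi_X(b_j\cdot z)\,b_j.$$
Let $A$ be a closed convex cone containing $\pm u$. We call $S$ *admissible* on $A$ if $S(\cdot,x)$ is strongly convex on $A$, uniformly in $x$, and $h_X$ has a zero in $A$ for every $X\in L^1$.

The weights $w_j$ may be negative. Every coupled score is continuously differentiable and satisfies $S(\lambda z+tu,\lambda x+t)=\lambda^2S(z,x)$ for $\lambda\ge0$ and $t\in\mathbb R$.

**Lemma 1.** *Let $S$ be admissible on $A$. Then $h_X$ has a unique zero $R[X]$ in $A$. The functional $R$ is law-invariant, Lipschitz on $L^1$, and satisfies $R[\lambda X+t]=\lambda R[X]+tu$ for $\lambda\ge0$. It is elicited by $S$, even on $L^2$.*

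*Proof.* Strong convexity gives a $\kappa>0$ such that
$$(h_X(\tilde z)-h_X(z))\cdot(z-\tilde z)\ge\kappa|z-\tilde z|^2\qquad\text{for } z,\tilde z\in A.$$
This proves uniqueness. It also gives, for a constant $C$,
$$\kappa\,|R[X]-R[Y]|\le|h_X(R[Y])-h_Y(R[Y])|\le C\,\mathbb E|X-Y|.$$
Equivariance follows from $h_{\lambda X+t}(\lambda z+tu)=\lambda h_X(z)$. For $X\in L^2$, $R[X]$ is a critical point of the strongly convex expected score, hence its unique minimiser on $A$. Likewise $S(z,x)\ge S(xu,x)=0$ on $A$. ∎

### 3.2. Properties

We next give a condition under which a linear combination $c\cdot R$ is coherent. Let $p=(p_j)$ have entries in $[0,1]$, and let $g=(g_0,(g_j))$ be real. Consider the linear system in $z'\in\mathbb R^k$
$$Q\,(g_0u-z')+\sum_jw_j\,(g_j-p_j\,b_j\cdot z')\,b_j=0.\tag{4}$$
It arises from the first-order condition $h_X(z)=0$ on replacing $\mathbb E[X]$ by $g_0$, $z$ by $z'$, and $\pi_X(b_j\cdot z)$ by $g_j-p_j\,b_j\cdot z'$.

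We say that $c\in\mathbb R^k$ is *positive at $p$* if (4) is non-singular and all coefficients of the resulting linear form $g\mapsto c\cdot z'$ are strictly positive. This is an open condition on $p$. The relevant values of $p$ form the compact box
$$\mathcal I(X):=\prod_j\Big[\mathbb P\big(X>b_j\cdot R[X]\big),\ \mathbb P\big(X\ge b_j\cdot R[X]\big)\Big].$$

**Proposition 1 (Coherence criterion).** *Let $S$ be admissible and $c\cdot u=1$. If $c$ is positive at every $p\in\mathcal I(X)$ for every non-constant $X\in L^1$, then $c\cdot R$ is a coherent risk measure on $L^1$.*

As in Theorem 1 of Ince et al. (2025), the proof averages two first-order conditions. Positivity replaces the monotonicity in $z$ that is used there in dimension one.

*Proof.* By Lemma 1 only convexity and monotonicity remain. Fix a non-constant $X$. For $z\in\mathbb R^k$ define $p_j$ by
$$\pi_X(b_j\cdot z)-\pi_X(b_j\cdot R[X])=-p_j\,b_j\cdot(z-R[X]),$$
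taking $p_j=\mathbb P(X>b_j\cdot z)$ if $b_j\cdot z=b_j\cdot R[X]$. The one-sided derivatives of $\pi_X$ at $t$ are $-\mathbb P(X>t)$ and $-\mathbb P(X\ge t)$. Hence the distance from $p$ to $\mathcal I(X)$ tends to zero as $z\to R[X]$, and $c$ is positive at $p$ for all $z$ near $R[X]$. For such $z$,
$$h_X(z)+g_0Qu+\sum_jw_jg_jb_j=0\ \text{ and }\ g\ge0\quad\Longrightarrow\quad c\cdot z\ge c\cdot R[X],\tag{5}$$
because the equation on the left says that $z'=z-R[X]$ solves (4).

For convexity, let $Y\in L^1$, $z_\pm:=R[X\pm tY]$ and $z:=\frac12(z_++z_-)$. Averaging the equations $h_{X\pm tY}(z_\pm)=0$ gives the equation in (5) with $g_0=0$ and
$$g_j=\tfrac12\pi_{X+tY}(b_j\cdot z_+)+\tfrac12\pi_{X-tY}(b_j\cdot z_-)-\pi_X(b_j\cdot z).$$
These $g_j$ are non-negative by convexity of $(\cdot)^+$. Thus $c\cdot R[X]\le\frac12(c\cdot z_++c\cdot z_-)$ for all small $t$.

A continuous function on $\mathbb R$ that satisfies this local midpoint inequality at every point is convex. Otherwise its excess over some chord would have a positive maximum, and the inequality would fail at the largest maximiser. So $c\cdot R$ is convex on every line of $L^1$ that contains no constant. Any line $X+\mathbb RY$ is a limit of such lines, namely $X+\epsilon Z+\mathbb RY$ with $Z\notin\operatorname{span}\{1,X,Y\}$. By continuity $c\cdot R$ is convex.

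For monotonicity, let $Y\ge0$, $t>0$ and $z:=R[X+tY]$. The equation in (5) holds with $g_0=t\,\mathbb E[Y]\ge0$ and $g_j=\pi_{X+tY}(b_j\cdot z)-\pi_X(b_j\cdot z)\ge0$. Hence $c\cdot R[X+tY]\ge c\cdot R[X]$ for small $t$, and by convexity for $t=1$. Constant $X$ are covered by continuity. ∎

### 3.3. Approximating Expected Shortfall

**Theorem 1.** *Let $\alpha_1,\dots,\alpha_n\in(0,1)$, $\varepsilon>0$ and $k=2n+2$. There is a Lipschitz coherent vector $T=(T_1,\dots,T_k)$ on $L^1$, elicited by a coupled score with $u=\mathbf 1$ that is admissible on a polyhedral cone, such that*
$$\big|T_i[X]-\mathrm{ES}_{\alpha_{\min\{i,n\}}}[X]\big|\le\varepsilon\,D[X]\qquad\text{for all }X\in L^1\text{ and }i\le k.$$

The construction uses coordinates $z=(\mu,\xi,m_1,s_1,\dots,m_n,s_n)$. The first two are close to the mean and to an expectile slightly above it, so that $\sigma:=\xi-\mu$ is a small scale. The coordinate $m_l$ is a smoothed $\alpha_l$-quantile, obtained from a grid of kinks with mesh $\sigma$. The coordinate $s_l$ shifts the two halves of this grid in opposite directions, and its first-order condition makes $m_l+s_l$ close to $\mathrm{ES}_{\alpha_l}$. A linear change of coordinates then makes all components coherent.

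*Proof.* **Step 1: the score.** Put
$$a_l:=1-\alpha_l,\qquad\gamma:=\min_l\min\{\alpha_l,a_l\},\qquad\delta:=\tfrac1{20}\min\{\gamma,\varepsilon\gamma^2\},\qquad M:=6/\gamma,$$
and fix an integer $N$ with
$$(N-3)\,\delta/4\ge M+4,\qquad 2^{-N}(1+M+N)\le\delta.\tag{6}$$
A last parameter $\eta>0$ will be taken small. Constants in $O(\cdot)$ depend only on the parameters already fixed.

Let $(d_i)_{i\in\mathbb Z}$ be the probability weights that are proportional to $2^{-|i|}$ for $|i|\le N$ and vanish otherwise. Then $d_i\le2^{-|i|-1}$ and $\sum_i|i|d_i\le2$. For half-integers $j\in\{\pm\frac12,\dots,\pm(N+\frac12)\}$ set $v_j:=d_{j+1/2}-d_{j-1/2}$, so that $\operatorname{sgn}v_j=-\operatorname{sgn}j$. For any numbers $y_j$,
$$\sum_jv_jy_j=\sum_id_i\,(y_{i-1/2}-y_{i+1/2}),\tag{7}$$
$$\tfrac32\sum_j|v_j|y_j=\tfrac12\sum_id_i\,(y_{i-1/2}+y_{i+1/2})+d_N\,(y_{-N-1/2}+y_{N+1/2}).\tag{8}$$
The second identity holds because neighbouring non-zero weights differ by a factor of two. Moreover, $\sum_j|v_j|=2d_0\le1$, and (7) with $y_j=-j$ gives $\sum_j|j||v_j|=1$.

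Define the kinks $t_{l,j}:=m_l+j\sigma-\eta^2\operatorname{sgn}(j)\,s_l$ and the score
$$S(z,x):=\tfrac12(x-\mu)^2+\tfrac12(x-\xi)^2+\tfrac\delta2\big((x-\xi)^+\big)^2+\eta^3\sum_{l=1}^nB_l(z,x),\tag{9}$$
$$B_l(z,x):=\tfrac12\sum_jv_j\big((x-t_{l,j})^+\big)^2-a_l\sigma(x-m_l)+\tfrac\eta2(x-m_l)^2+\tfrac{a_l}3\eta^2s_l^2.$$
This is a coupled score with $u=(1,1,1,0,\dots,1,0)$. Its action domain is
$$A:=\{z:\ \sigma\ge0\text{ and }\sigma\ge2\eta^2s_l\text{ for all }l\}.$$
On $A$ the kinks $t_{l,j}$ are non-decreasing in $j$. We drop the index $l$ when working within one block.

Divide the $m$-rows of $h_X(z)=0$ by $\eta^3$ and the $s$-rows by $\eta^5$. The first-order conditions become
$$\mathbb E[X]-\mu-\eta^3W=0,\tag{10a}$$
$$\mathbb E[X]-\xi+\delta\,\pi_X(\xi)+\eta^3W=0,\tag{10b}$$
$$\sum_jv_j\pi_X(t_j)-a\sigma+\eta\,(\mathbb E[X]-m)=0,\tag{10c}$$
$$\tfrac32\sum_j|v_j|\pi_X(t_j)-as=0,\tag{10d}$$
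where (10c) and (10d) hold in every block and $W:=\sum_l\big(\sum_jjv_j\pi_X(t_{l,j})+a_l(\mathbb E[X]-m_l)\big)$.

**Step 2: strong convexity.** Along a segment in $A$ with direction $z'$, the function $S(\cdot,x)$ is $C^1$ and piecewise quadratic. Write $\sigma'$ and $t_j'$ for the linear forms $\sigma$ and $t_j$ evaluated at $z'$, and put $p_j:=1_{x>t_j}$. Except at finitely many points, the second derivative is at least
$$\mu'^2+\xi'^2+\eta^3\sum_{\text{blocks}}\Big(\sum_jv_jp_j\,t_j'^2+2a\sigma'm'+\eta\,m'^2+\tfrac{2a}3\eta^2s'^2\Big).$$
Since $p_j$ is non-increasing in $j$, (7) gives $\sum_jv_jp_j\ge0$. Therefore
$$\sum_jv_jp_j\,t_j'^2+2a\sigma'm'\ge-O\big(|m'\sigma'|+\eta^2|m's'|+\sigma'^2+\eta^4s'^2\big).$$
Let $\|z'\|_\eta^2:=\mu'^2+\xi'^2+\sum_l(\eta^4m_l'^2+\eta^5s_l'^2)$. After multiplication by $\eta^3$, the four error terms are $O(\eta)$, $O(\eta^{1/2})$, $O(\eta^3)$ and $O(\eta^2)$ times $\|z'\|_\eta^2$. The second derivative is thus at least $\big(2\gamma/3-O(\eta^{1/2})\big)\|z'\|_\eta^2$. For small $\eta$, $S(\cdot,x)$ is strongly convex on $A$, uniformly in $x$.

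**Step 3: locating the solution.** If $X=x$ is constant, then $xu$ solves (10). By equivariance we may otherwise assume, for the rest of the proof, that
$$\mathbb E[X]=0,\qquad\pi_X(0)=1,\qquad\text{and hence } D[X]=2.$$
Then $|\pi_X(t)-1|\le|t|$. For $t>0$, both $\mathbb P(X\ge t)$ and $\mathbb P(X\le-t)$ are at most $1/t$. Consider the box
$$\mathcal K:=\big\{|\mu|\le\delta/4,\quad\delta/2\le\xi\le3\delta/2,\quad|m_l|\le M,\quad|s_l|\le2M/\gamma\big\}.$$
On $\mathcal K$ we have $\delta/4\le\sigma\le7\delta/4$. For small $\eta$ we also have $\eta^2|s_l|<\delta/8$, so $\mathcal K\subset A$ and the kinks of each block are strictly increasing.

We claim that, at $\eta=0$, each left-hand side in (10) is positive on the lower face of its own coordinate and negative on the upper face, with margins independent of $X$.

- For (10a) this is clear.
- For (10b) it follows from $1-\xi\le\pi_X(\xi)\le1$.
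- For (10c), let $Y$ be independent of $X$ with density $d_i$ on $(i-\frac12,i+\frac12)$. By (7) the left-hand side equals $\sigma\,(\mathbb P(X-\sigma Y>m)-a)$. As $\mathbb E|X-\sigma Y|\le3$, this probability is at least $1-\gamma/2$ at $m=-M$ and at most $\gamma/2$ at $m=M$. On the other hand, $\gamma\le a\le1-\gamma$.
- In (10d) the first term lies between $0$ and $\frac32(M+2)<2M$, while $|as|\ge2M$ on both faces.

On $\mathcal K$ the left-hand sides differ from their values at $\eta=0$ by $O(\eta)$, so the signs persist for small $\eta$. The Poincaré–Miranda theorem (Kulpa 1997) states that a continuous map with these signs on opposite faces of a box has a zero in the box. Hence $S$ is admissible and $R[X]\in\mathcal K$.

**Step 4: accuracy.** Let $z=R[X]$, and put
$$f(y):=y+\pi_X(y)/a,\qquad\bar f(y):=\sum_id_if(y+i\sigma).$$
Both functions are convex and $1/\gamma$-Lipschitz. Let $q$ be an $\alpha$-quantile of $X$, so that $|q|\le1/\gamma$. By (1), $\bar f\ge\mathrm{ES}_\alpha[X]$ and $\bar f(q)\le\mathrm{ES}_\alpha[X]+2\sigma/\gamma$.

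Write $f_\pm:=\bar f(m\pm\sigma/2)$. By (7) and (8), equations (10c) and (10d) give
$$f_+-f_-=O(\eta),\qquad m+s=\tfrac12(f_++f_-)+e+O(\eta).$$
Here $e$ comes from the last term of (8), and $0\le e\le\delta/\gamma$ by (6).

Outside $[m-\sigma/2,m+\sigma/2]$, the function $\bar f$ lies above its secant through the two endpoints, whose slope is $O(\eta)$. Inside, it varies by at most $\sigma/\gamma$. Wherever $q$ lies, it follows that $f_\pm\le\bar f(q)+\sigma/\gamma+O(\eta)$. For small $\eta$ we obtain
$$\big|m+s-\mathrm{ES}_\alpha[X]\big|\le(3\sigma+\delta)/\gamma+O(\eta)\le7\delta/\gamma.$$

Set $\theta:=10\delta/\gamma\le\frac12$ and define $c_l\in\mathbb R^k$ by
$$c_l\cdot z:=(1-\theta)\big(m_l+s_l+5\sigma/\gamma\big)+\theta\mu.$$
Then $c_l\cdot u=1$. Since $0\le\mathrm{ES}_{\alpha_l}[X]\le1/\gamma$ and $\gamma\le\frac12$,
$$\big|c_l\cdot R[X]-\mathrm{ES}_{\alpha_l}[X]\big|\le\frac{16\delta}\gamma+\theta\Big(\frac\delta4+\frac1\gamma\Big)\le\frac{20\delta}{\gamma^2}\le\varepsilon.\tag{11}$$

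**Step 5: the relevant probabilities.** Let $p\in\mathcal I(X)$. It has an entry $p_\xi$ for the kink $\xi$ and, in each block, entries $p_j$ that are non-increasing in $j$. In each block put
$$\Delta:=\sum_jv_jp_j,\qquad\Gamma:=\tfrac32\sum_j|v_j|p_j-a.$$
By (6), $t_{N-5/2}\ge4$ and $t_{-N+5/2}\le-4$. Hence $p_{N-5/2}\le\frac14$ and $p_{-N+5/2}\ge\frac34$. Since $d_i\ge8d_N$ for $|i|\le N-3$, (7) yields $\Delta\ge4d_N$.

Next, by convexity of $\pi_X$,
$$p_{i+1/2}\le\frac{\pi_X(t_{i-1/2})-\pi_X(t_{i+1/2})}{t_{i+1/2}-t_{i-1/2}}\le p_{i-1/2},$$
and the denominators equal $\sigma+O(\eta)$. Averaging with the weights $d_i$ and using (7) and (10c) gives
$$\sum_id_ip_{i+1/2}-O(\eta)\le a\le\sum_id_ip_{i-1/2}+O(\eta).$$
The two sums differ by $\Delta$. So (8) gives $|\Gamma|\le\frac12\Delta+2d_N+O(\eta)\le\frac54\Delta$ for small $\eta$. Consequently $\mathcal I(X)$ is contained in
$$\mathcal P:=\big\{p\text{ with entries in }[0,1]:\ \Delta\ge4d_N\text{ and }|\Gamma|\le\tfrac54\Delta\text{ in every block}\big\}.$$
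This set is compact and depends on neither $X$ nor $\eta$.

**Step 6: positivity.** With its rows rescaled as in (10), the system (4) has coefficients that are polynomials in $p$ and $\eta$. At $\eta=0$ it is equivalent to
$$\mu'=g_0,\qquad\sigma'=\frac{\delta\,(g_\xi-p_\xi g_0)}{1+\delta p_\xi},$$
$$\Delta m'=\sum_jv_j(g_j-jp_j\sigma')-a\sigma',\qquad a\,(m'+s')=\tfrac32\sum_j|v_j|(g_j-jp_j\sigma')-\Gamma m'.$$
This system is triangular, and non-singular for $p\in\mathcal P$. Eliminating $m'$ from the right-hand side of the last equation gives
$$m'+s'=\frac1a\sum_j\omega_jg_j+\zeta\sigma',\qquad\omega_j:=\tfrac32|v_j|-\frac\Gamma\Delta v_j,\qquad\zeta:=\frac\Gamma\Delta-\frac1a\sum_jj\,\omega_jp_j.$$
On $\mathcal P$ we have $\frac14|v_j|\le\omega_j\le\frac{11}4|v_j|$, and therefore $|\zeta|\le\frac54+\frac{11}{4a}\le4/\gamma$. Now
$$c_l\cdot z'=\frac{1-\theta}{a}\sum_j\omega_jg_j+(1-\theta)\Big(\zeta+\frac5\gamma\Big)\frac{\delta\,(g_\xi-p_\xi g_0)}{1+\delta p_\xi}+\theta g_0.$$
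The coefficients of $g_\xi$ and of the $g_j$ in block $l$ are strictly positive. The coefficient of $g_0$ is at least $\theta-9\delta/\gamma>0$. The coefficients belonging to the other blocks are zero.

Let $\mathcal C$ be the set of all $c$ with $c\cdot u=1$ that are positive at every $p\in\mathcal P$ for this limiting system. It contains every convex combination of $c_1,\dots,c_n$ with strictly positive weights, so each $c_l$ lies in its closure. As $\mathcal P$ is compact, $\mathcal C$ is relatively open in the hyperplane $\{c\cdot u=1\}$. Every non-empty relatively open subset of this hyperplane spans $\mathbb R^k$. We can therefore choose successively a basis $c^1,\dots,c^k\in\mathcal C$ such that
$$\big|(c^i-c_{\min\{i,n\}})\cdot z\big|\le\varepsilon\qquad\text{for all }z\in\mathcal K.\tag{12}$$

This basis does not depend on $\eta$. By compactness of $\mathcal P$, each $c^i$ remains positive on $\mathcal P$ for small $\eta>0$. Fix such an $\eta$, small enough for Steps 2–5 as well. By Proposition 1 every $T_i:=c^i\cdot R$ is coherent. By (11) and (12) its error is at most $2\varepsilon=\varepsilon D[X]$. Finally, the matrix $C$ with rows $c^i$ is invertible and $Cu=\mathbf 1$. Thus $S(C^{-1}z,x)$ is a coupled score with translation vector $\mathbf 1$, is admissible on $CA$, and elicits $T$. ∎

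### 3.4. Approximating all convex and coherent risk measures

**Theorem 2.** *Let $\rho$ be a convex risk measure on $L^\infty$. For $n\ge2$ there are elicitable convex vectors $T^{(n)}$ of dimension $2n+1$, Lipschitz on $L^1$, with the following properties.*

i) *For every $X\in L^\infty$, $\ \max_i|T_i^{(n)}[X]-\rho[X]|\to0$ as $n\to\infty$.*

ii) *If $\rho$ is coherent, then all components of $T^{(n)}$ are coherent.*

iii) *If $\rho$ is $L$-Lipschitz for the $L^1$-norm, then for all $X\in L^\infty$*
$$\max_i\big|T_i^{(n)}[X]-\rho[X]\big|\le\Big(\frac{2L}{\sqrt n}+\frac2n\Big)\,\mathrm{sd}[X].$$

*In particular, the pointwise limits of components of elicitable coherent vectors are exactly the coherent risk measures.*

*Proof.* Apply Theorem 1 to the levels $l/n$, $l=1,\dots,n-1$, with $\varepsilon=1/n$, and stack the result with $V_0:=\mathbb E[\cdot]=\mathrm{ES}_0$. This gives an elicitable coherent vector $V=(V_0,\dots,V_{2n})$ with $|V_l-\mathrm{ES}_{l/n}|\le D/n$ for $l<n$. With $\mathcal N$ and $\beta$ from (2), define
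$$G(z):=\sup_{\nu\in\mathcal N}\Big\{\sum_{l=0}^{n-1}\nu\big(\big[\tfrac ln,\tfrac{l+1}n\big)\big)\,z_l-\beta(\nu)\Big\}.$$
The function $G$ is convex and non-decreasing, with $G(0)=0$ and $G(z+t\mathbf 1)=G(z)+t$. It is therefore $1$-Lipschitz for the maximum norm. If $\rho$ is coherent, $G$ is also positively homogeneous. Hence $G(V)$ is a convex risk measure, and is coherent if $\rho$ is. It differs by at most $D/n$ from
$$\rho_n:=\sup_{\nu\in\mathcal N}\Big\{\int\mathrm{ES}_{\lfloor n\alpha\rfloor/n}\,\nu(d\alpha)-\beta(\nu)\Big\}\le\rho.$$

For $\lambda\in(0,1)$, the map $\Psi(z):=(1-\lambda)G(z)\mathbf 1+\lambda z$ is a homeomorphism, with inverse $y\mapsto y/\lambda-(1-\lambda)G(y/\lambda)\mathbf 1$. So $T^{(n)}:=\Psi(V)$ is elicitable. Its components are convex combinations of $G(V)$ and a $V_i$, which proves their convexity and ii). Since $V$ is Lipschitz, $|V_i-\mathbb E[\cdot]|$ and hence $|V_i-G(V)|$ are bounded by a constant times $D$. For $\lambda$ small enough,
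$$\big|T_i^{(n)}-\rho_n\big|\le2D/n.$$
For each $\nu$, the integral in $\rho_n[X]$ tends to the one in (2) by dominated convergence. Thus $\rho_n[X]\to\rho[X]$, which proves i).

For iii), apply (2) to $t1_E$ with $\mathbb P(E)=p$, and use $\rho[t1_E]\le Ltp$. Letting $t\to\infty$ gives $\int\min\{1,p/(1-\alpha)\}\,\nu(d\alpha)\le Lp$. Dividing by $p$ and letting $p\to0$ gives
$$\int\frac{\nu(d\alpha)}{1-\alpha}\le L\qquad\text{for all }\nu\in\mathcal N.$$
Put $\ell(\alpha):=\int_\alpha^1(F_X^{-1}(t)-\mathbb E[X])\,dt$. Then $\ell(1)=0$, and $|\ell(\alpha)-\ell(\tilde\alpha)|\le\mathrm{sd}[X]\,|\alpha-\tilde\alpha|^{1/2}$ by the Cauchy–Schwarz inequality. For $\tilde\alpha=\lfloor n\alpha\rfloor/n$ we have $\alpha-\tilde\alpha\le1/n\le1-\tilde\alpha$, so
$$(1-\alpha)\big(\mathrm{ES}_\alpha[X]-\mathrm{ES}_{\tilde\alpha}[X]\big)=\ell(\alpha)-\ell(\tilde\alpha)+\ell(\tilde\alpha)\frac{\alpha-\tilde\alpha}{1-\tilde\alpha}\le\frac{2\,\mathrm{sd}[X]}{\sqrt n}.$$
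Hence $\rho[X]-\rho_n[X]\le2L\,\mathrm{sd}[X]/\sqrt n$, which proves iii). The last assertion follows because coherence is preserved under pointwise limits. ∎

The vector $V$ does not depend on $\rho$. For each $n$, a single strongly convex minimisation therefore serves all convex risk measures at once.

## 4. Examples: stacked and coupled

Recall that the expectile $e$ of $X$ at level $\tau\in(0,1)$ is the solution of
$$e-\mathbb E[X]=\tfrac{2\tau-1}{1-\tau}\,\pi_X(e),\tag{13}$$
and that it is coherent if and only if $\tau\ge\frac12$.

**Example 1 (Stacked expectiles).** Theorem 2 cannot be obtained by stacking elicitable coherent risk measures and transforming the result. Fix $\alpha\in(0,1)$ and $p:=(1-\alpha)/2$. Let $X$ equal $(1-p)/p$ with probability $p$, and $-1$ otherwise. Obtain $Y$ by splitting the atom at $-1$ equally between $-2$ and $0$.

Both variables have mean zero and $\pi_X=\pi_Y$ on $[0,\infty)$, so by (13) all their coherent expectiles agree. However, $\mathrm{ES}_\alpha[Y]>\mathrm{ES}_\alpha[X]$. Thus $\mathrm{ES}_\alpha$ is not a limit of functions of coherent expectiles.

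**Example 2 (A new coherent pair).** Coupling produces new risk measures already in dimension two. On $A=\mathbb R^2$ take the admissible score
$$S(z,x)=\tfrac12\Big[(x-z_1)^2+(x-z_2)^2+(z_1-z_2)^2+\big((x-z_1)^+\big)^2+2\big((x-z_2)^+\big)^2\Big].$$
The system (4) reads
$$\begin{pmatrix}2+p_1&-1\\-1&2+2p_2\end{pmatrix}z'=\begin{pmatrix}g_0+g_1\\g_0+2g_2\end{pmatrix}.$$
The inverse matrix has positive entries, so $R_1$ and $R_2$ are coherent by Proposition 1.

This pair is not a function of finitely many expectiles, coherent or not. For a Bernoulli variable with parameter $q\in(0,1)$, the first-order conditions give
$$\frac{R_1[X]-\mathbb E[X]}{\pi_X(R_1[X])}=\frac{4+2q}{3+2q}.$$
The ratio remains continuous and non-constant in $q\in[\frac14,\frac34]$ after mixing in a small proportion of the uniform law on $[0,1]$. Given finitely many levels, (13) therefore yields an $X$ with support $[0,1]$ for which $R_1[X]\in(0,1)$ differs from all the corresponding expectiles.

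On a small interval around $R_1[X]$, replace $X$ by its conditional mean. This preserves the mean and these expectiles. It strictly lowers $\pi_X$ at $R_1[X]$, and so it changes $R$.

**Example 3 (Expected Shortfall in dimension four).** For $n=1$, the score (9) yields four jointly elicitable coherent risk measures, each within $\varepsilon D[X]$ of $\mathrm{ES}_\alpha[X]$. The dimension does not depend on $\varepsilon$. The bound holds for all integrable $X$, including those with atoms or non-unique quantiles.

## 5. Limits of the construction

### 5.1. Exact representation

We now show that the approximation in Theorems 1 and 2 cannot be replaced by equality. The obstruction is that finitely many convex risk measures never determine a quantile.

Let $\mathcal Q:=\{q\in C^1[0,1]:q'>0\}$. Fix a uniform random variable $U$ and write $T(q):=T[q(U)]$.

**Lemma 2.** *Let $T$ be a convex vector on $L^\infty$ and $\alpha\in(0,1)$. There are $q,\tilde q\in\mathcal Q$ with $T(q)=T(\tilde q)$ and $q(\alpha)\ne\tilde q(\alpha)$.*

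*Proof.* Suppose that $T(q)$ determines $q(\alpha)$. For a finite-dimensional subspace $E$ of $C^1[0,1]$, the set $\mathcal Q\cap E$ is open and convex in $E$, and the $T_i$ are convex on it. They are therefore locally Lipschitz and differentiable almost everywhere, and their derivatives $dT_i$ are continuous relative to the set where they exist (Rockafellar 1970, Theorems 10.4 and 25.5).

Among all such $E$ and all points $q\in\mathcal Q\cap E$ at which $T|_E$ is differentiable, choose a pair $(E,q)$ for which the rank $r$ of $dT(q)$ is maximal. Translation invariance gives $r\ge1$. After relabelling, $\hat T:=(T_1,\dots,T_r)$ has rank $r$ at $q$.

*Claim.* If $(\tilde E,\tilde q)$ is any such pair and $d\hat T(\tilde q)$ has rank $r$, then the form $\varphi\mapsto\varphi(\alpha)$ on $\tilde E$ is a linear combination of $dT_1(\tilde q),\dots,dT_r(\tilde q)$.

To prove this, let $\Pi$ be a linear projection of $\tilde E$ onto $\ker d\hat T(\tilde q)$, and set $\Phi:=(\hat T,\Pi)$. Then $d\Phi(\tilde q)$ is invertible. By continuity of the derivatives, $\Phi-d\Phi(\tilde q)$ has an arbitrarily small Lipschitz constant near $\tilde q$. So $\Phi$ is a bi-Lipschitz homeomorphism from a neighbourhood of $\tilde q$ onto a product of two open balls.

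Almost everywhere in this neighbourhood $d\hat T$ has rank $r$, and by maximality $dT$ then vanishes on $\ker d\hat T$. Bi-Lipschitz maps preserve null sets. Hence the Lipschitz map $T\circ\Phi^{-1}$ has zero derivative in its second argument almost everywhere, and so does not depend on that argument. For $\varphi\in\ker d\hat T(\tilde q)$, the vector $T$ is thus constant along
$$t\mapsto\Phi^{-1}\big(\hat T(\tilde q),\,\Pi\tilde q+t\varphi\big)=\tilde q+t\varphi+o(t).$$
By assumption so is the value at $\alpha$. This gives $\varphi(\alpha)=0$ and proves the claim.

The claim yields $\lambda\in\mathbb R^r$ with $\varphi(\alpha)=\sum_{i\le r}\lambda_i\,dT_i(q)\varphi$ for all $\varphi\in E$. Let $\bar\alpha:=(1+\alpha)/2$. Choose $\varphi_0\in C^1[0,1]$ that vanishes on $[\bar\alpha,1]$ and satisfies
$$\varphi_0(\alpha)=1,\qquad\|\varphi_0\|_{L^1}\sum_i|\lambda_i|<1-\bar\alpha.$$
In $\tilde E:=E+\mathbb R\varphi_0$ take points of differentiability $q_n\to q$. The derivatives $dT_i(q_n)$ are bounded, and each cluster point is a subgradient of $T_i$ at $q$. Their restrictions to $E$ therefore converge to $dT_i(q)$. For large $n$ the claim applies to $(\tilde E,q_n)$, and restricting to $E$ shows that its coefficients $\lambda^n$ converge to $\lambda$.

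For small $t$, both $q_n$ and $q_n+t\varphi_0$ are quantile functions. Their Expected Shortfalls differ by at most $|t|\,\|\varphi_0\|_{L^1}/(1-\bar\alpha)$ at every level. By (2) the same bound holds for each $T_i$. Hence
$$1=\varphi_0(\alpha)=\sum_i\lambda^n_i\,dT_i(q_n)\varphi_0\le\frac{\|\varphi_0\|_{L^1}}{1-\bar\alpha}\sum_i|\lambda^n_i|,$$
which is false for large $n$. ∎

**Theorem 3.** *Let $T$ be a convex vector on $L^\infty$ with convex level sets, for instance an elicitable one. If a spectral risk measure is a function of $T$, then it is the mean.*

*Proof.* Let $\rho=\int\mathrm{ES}_\alpha\,\nu(d\alpha)$ be a function of $T$ other than the mean. Then the support of $\nu$ contains some $\alpha_0\in(0,1)$. By Lemma 2 there are $X$ and $Y$ with $T[X]=T[Y]$ whose quantile functions are continuous and differ at $\alpha_0$, hence on a neighbourhood of $\alpha_0$.

Let $Z$ have distribution function $\frac12(F_X+F_Y)$. Then $T[Z]=T[X]$, so $\rho[Z]=\rho[X]=\rho[Y]$. Since $\pi_Z=\frac12(\pi_X+\pi_Y)$, (1) gives
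$$\mathrm{ES}_\alpha[Z]\ge\tfrac12\big(\mathrm{ES}_\alpha[X]+\mathrm{ES}_\alpha[Y]\big)$$
for $\alpha\in(0,1)$, and equality holds for $\alpha=0$. Near $\alpha_0$ the inequality is strict, because the minimisers in (1) for $X$ and $Y$ are unique and distinct. Integrating with respect to $\nu$ gives $\rho[Z]>\rho[X]$, a contradiction. ∎

### 5.2. Optimal dimension

A spectral risk measure can equivalently be written as
$$\rho[X]=\mathbb E[X]+\int_{\mathbb R}\big(\psi(1-F_X(x))-(1-F_X(x))\big)\,dx,\tag{14}$$
where the distortion $\psi$ is continuous, concave and non-decreasing, with $\psi(0)=0$ and $\psi(1)=1$. Let $\varepsilon_k(\rho)$ be the infimum of all $\varepsilon$ for which some elicitable coherent vector $T$ of dimension $k$ satisfies $|T_1-\rho|\le\varepsilon D$ on $L^\infty$.

By Theorems 1 and 3, $\varepsilon_4(\mathrm{ES}_\alpha)=0$ for $\alpha\in(0,1)$, and the infimum is not attained. For smooth distortions such as $\psi(p)=2p-p^2$ the dimension has to grow.

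**Theorem 4.** *Let $\psi\in C^2[0,1]$ with $\psi''<0$. There are constants $0<C_1\le C_2$ such that*
$$C_1k^{-2}\le\varepsilon_k(\rho)\le C_2k^{-2}\qquad\text{for all }k\ge5.$$
*The lower bound remains valid if $T$ is any $\|\cdot\|_\infty$-continuous elicitable functional with values in $\mathbb R^k$ and $T_1$ is replaced by any function of $T$.*

*Proof.* For the upper bound, let $\psi_n$ be the piecewise linear interpolant of $\psi$ at the nodes $p_i:=i^2/(2n^2)$ and $1-p_i$, $i=0,\dots,n$. For $p\in[p_i,p_{i+1}]$,
$$(p-p_i)(p_{i+1}-p)\le p\,\big(\sqrt{p_{i+1}}-\sqrt{p_i}\big)^2=\frac p{2n^2}.$$
The usual interpolation estimate and symmetry give
$$0\le\psi(p)-\psi_n(p)\le\frac{\|\psi''\|_\infty}{4n^2}\min\{p,1-p\}.$$
Moreover, $\int\min\{F_X,1-F_X\}\,dx=\min_t\mathbb E|X-t|\le D[X]$. By (14), the risk measure with distortion $\psi_n$ is within $\|\psi''\|_\infty D/(4n^2)$ of $\rho$. It is a convex combination of the mean and $2n-1$ Expected Shortfalls.

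Apply Theorem 1 to these levels with $\varepsilon=n^{-2}$, and stack the result with the mean. Form the corresponding convex combination of the components, and let it replace one component of positive weight. This is a linear bijection, so $\varepsilon_{4n+1}(\rho)\le(1+\|\psi''\|_\infty/4)\,n^{-2}$. Stacking further copies of the mean covers the remaining $k$.

For the lower bound we use the Borsuk–Ulam theorem, as is customary in nonlinear approximation (DeVore et al. 1989), with the parametrisation of Hobby and Rice (1965). Split $[0,1]$ into $2k$ equal intervals $I_i$, and let $\chi_i(x):=\frac12\operatorname{dist}(x,\mathbb R\setminus I_i)$. Then $\int\chi_i^2=1/(384k^3)$. For $\vartheta\in[-1,1]^{2k}$,
$$F_\vartheta(x):=x+\sum_i\vartheta_i\chi_i(x)$$
is a distribution function on $[0,1]$ with density at least $\frac12$. Hence $X_\vartheta:=F_\vartheta^{-1}(U)$ depends continuously on $\vartheta$ in $L^\infty$.

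For $y$ in the unit sphere of $\mathbb R^{k+1}$, cut $[0,1]$ into consecutive pieces of lengths $y_0^2,\dots,y_k^2$, and give the $j$-th piece the sign of $y_j$. Let $\vartheta_i(y)$ be the average sign on $I_i$. The map $y\mapsto\vartheta(y)$ is continuous and odd. As there are only $k$ cuts, at least $k$ coordinates of $\vartheta(y)$ equal $\pm1$.

By the Borsuk–Ulam theorem, $T[X_\vartheta]=T[X_{-\vartheta}]$ for some $\vartheta=\vartheta(y)$. Since level sets are convex, this common value is also $T[X_0]$. All three variables have $D\le\frac12$. If a function of $T$ is within $\varepsilon D$ of $\rho$, then (14) gives
$$\varepsilon\ge\rho[X_0]-\tfrac12\big(\rho[X_\vartheta]+\rho[X_{-\vartheta}]\big)\ge\frac{\min|\psi''|}2\int_0^1(F_\vartheta-F_0)^2\,dx\ge\frac{\min|\psi''|}{768\,k^2}.\qquad∎$$

## 6. Conclusion

Coherence and elicitability together single out the expectiles only in dimension one. Elicitable vectors with coherent components approximate every law-invariant coherent risk measure, although they never determine a spectral risk measure other than the mean exactly. For smooth, strongly concave distortions, requiring coherence of all components costs at most a constant factor in the dimension.

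Two questions remain open. The smallest dimension in which ES can be approximated lies between two and four, and we have not determined it. Also, the modulus of strong convexity of (9) deteriorates rapidly as $\varepsilon\to0$. For applications it would be useful to know the best modulus attainable at a given accuracy.

## References

Acerbi C, Szekely B (2014) Back-testing Expected Shortfall. *Risk* 27(11):76–81.

Artzner P, Delbaen F, Eber JM, Heath D (1999) Coherent measures of risk. *Mathematical Finance* 9(3):203–228.

Bellini F, Bignozzi V (2015) On elicitable risk measures. *Quantitative Finance* 15(5):725–733.

Delbaen F, Bellini F, Bignozzi V, Ziegel JF (2016) Risk measures with the CxLS property. *Finance and Stochastics* 20(2):433–453.

DeVore RA, Howard R, Micchelli C (1989) Optimal nonlinear approximation. *Manuscripta Mathematica* 63:469–478.

Embrechts P, Mao T, Wang Q, Wang R (2021) Bayes risk, elicitability, and the Expected Shortfall. *Mathematical Finance* 31(4):1190–1217.

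Fissler T, Liu F, Wang R, Wei L (2024) Elicitability and identifiability of tail risk measures. arXiv:2404.14136.

Fissler T, Ziegel JF (2016) Higher order elicitability and Osband's principle. *The Annals of Statistics* 44(4):1680–1707.

Fissler T, Ziegel JF (2019) Order-sensitivity and equivariance of scoring functions. *Electronic Journal of Statistics* 13(1):1166–1211.

Frittelli M, Rosazza Gianin E (2005) Law invariant convex risk measures. *Advances in Mathematical Economics* 7:33–46.

Frongillo R, Kash IA (2021) Elicitation complexity of statistical properties. *Biometrika* 108(4):857–879.

Gneiting T (2011) Making and evaluating point forecasts. *Journal of the American Statistical Association* 106(494):746–762.

Hobby CR, Rice JR (1965) A moment problem in $L_1$ approximation. *Proceedings of the American Mathematical Society* 16(4):665–670.

Huber PJ (1964) Robust estimation of a location parameter. *The Annals of Mathematical Statistics* 35(1):73–101.

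Ince A, Moresco M, Peri I, Pesenti SM (2025) Constructing elicitable risk measures. arXiv:2503.03471.

Jouini E, Schachermayer W, Touzi N (2006) Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics* 9:49–71.

Kulpa W (1997) The Poincaré–Miranda theorem. *The American Mathematical Monthly* 104(6):545–550.

Kusuoka S (2001) On law invariant coherent risk measures. *Advances in Mathematical Economics* 3:83–95.

Lambert NS, Pennock DM, Shoham Y (2008) Eliciting properties of probability distributions. *Proceedings of the 9th ACM Conference on Electronic Commerce*, 129–138.

Maume-Deschamps V, Rullière D, Said K (2017) Multivariate extensions of expectiles risk measures. *Dependence Modeling* 5(1):20–44.

Newey WK, Powell JL (1987) Asymmetric least squares estimation and testing. *Econometrica* 55(4):819–847.

Rockafellar RT (1970) *Convex Analysis* (Princeton University Press).

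Rockafellar RT, Uryasev S (2002) Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26(7):1443–1471.

Svindland G (2010) Continuity properties of law-invariant (quasi-)convex risk functions on $L^\infty$. *Mathematics and Financial Economics* 3(1):39–43.

Taggart RJ (2022) Point forecasting and forecast evaluation with generalized Huber loss. *Electronic Journal of Statistics* 16(1):201–231.

Wang R, Wei Y (2020) Risk functionals with convex level sets. *Mathematical Finance* 30(4):1337–1367.

Weber S (2006) Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance* 16(2):419–441.

Ziegel JF (2016) Coherence and elicitability. *Mathematical Finance* 26(4):901–918.
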